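# The cost of a convex nuisance class: an entropy law for semiparametric additive and partially linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a linear coefficient when the nonparametric part of the model lies in a known bounded convex class, and the regression of the linear covariate on the other covariates is unrestricted. We condition on those other covariates and assume sub-Gaussian residuals for the linear covariate, homoscedastic errors and a capped squared error loss. The object of interest is the minimax *deficiency*, the number of observations lost relative to the efficiency bound.

Let $H$ denote the metric entropy of the class at suitable constant multiples of the radius $n^{-1/2}$. When $H$ is large and $H\log^2 n$ is small relative to $n$, the deficiency is of order at least $H/\log n$ and at most $H\log^2 n$. Both orders occur. Uniformly efficient estimation is therefore possible whenever $H=o(n/\log^2 n)$, and can be impossible when $H=O(n/\log^2 n)$. For entropy of polynomial order with exponent $\alpha<2$, the deficiency has exact order $n^{\alpha/2}$. A backfitting estimator attains this order for additive models with smooth, monotone or convex Lipschitz components.

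**Key Words:** backfitting, deficiency, metric entropy, second-order efficiency, shape constraints, undersmoothing.

## 1 Introduction

The semiparametric additive model (SAM) describes a response through one slope and several unspecified curves,

$$\mathrm E(Y|X,Z_1,\ldots,Z_D)=\beta X+m_1(Z_1)+\ldots+m_D(Z_D). \tag{1}$$

The curves are often included only to remove confounding. The analyst may be prepared to assume that they are smooth, or monotone, or convex, while knowing nothing about the way $X$ depends on the $Z_d$.

Rice (1986) and Speckman (1988) found that this dependence can spoil the $\sqrt n$ rate for $\beta$. Opsomer and Ruppert (1999) recovered the rate for the backfitting method of Buja *et al.* (1989) by undersmoothing, with any bandwidth of order $n^r$, $-1<r<-1/4$. First-order theory cannot choose among these bandwidths, so they minimized an estimate of the mean squared error. Behind their procedure lies a question about the model itself. How small can the remainder in the mean squared error be, and which property of the nuisance class decides this? Following Hodges and Lehmann (1970), we express the remainder as a number of lost observations and call it the *deficiency*.

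Three lines of work bear on the question. The first is second-order theory under smoothness assumptions. Linton (1995) obtained expansions for a particular estimator. Golubev and Härdle (2000) and, for a shift model, Dalalyan *et al.* (2006) found second-order minimax risks over Sobolev balls. These results do not take a worst case over an unknown $\mathrm E(X|Z)$. For monotone components, first-order theory is available (Cheng (2009)), but we know of no second-order bounds.

The second line is minimax linear estimation over convex classes (Heckman (1988), Donoho (1994), Armstrong *et al.* (2020)). It is nearly optimal, up to a constant factor, conditionally on all covariates. A constant factor is too coarse for a remainder term, and the conditioning lets the worst nuisance function depend on the observed values of $X$. Hirshberg and Wager (2021) obtain first-order efficiency for related estimators under Donsker conditions.

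The third line treats the nuisance class as a black box (Gu *et al.* (2026), Hu and Simchi-Levi (2026)). When $\mathrm E(X|Z)$ cannot be learned, the sharp rate of Gu *et al.* contains the squared stochastic error of the nuisance fit. For a class of entropy $H$ this is about $H/n$, which is negligible only if $H=o(\sqrt n)$. Their lower bound concerns the hardest class of a given complexity, and does not apply to each class separately.

Here we treat every bounded convex class, conditionally on the $Z$'s, with sub-Gaussian residuals for $X$, homoscedastic errors and a capped quadratic loss. Write $\Delta_n$ for the minimax deficiency, $\sigma^2$ for the error variance, and $H(\delta)$ for the entropy in the empirical norm. For classes of bounded diameter we prove

$$c\,\frac{H(64\sigma/\sqrt n)}{\log n}-C\;\le\;\Delta_n\;\le\;C\Big\{1+H\Big(\frac{\sigma}{4\sqrt n}\Big)\Big\}\log^2 n, \tag{2}$$

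where the upper bound requires its right side to be at most a small multiple of $n$. Neither logarithmic factor can be improved. Both disappear when the entropy is polynomial with exponent below 2.

The number of parameters that matter for estimating the curves themselves is governed by the equation $H(\delta)=n\delta^2/\sigma^2$ (Yang and Barron (1999)). By (2), the number that matters for $\beta$ is the entropy at the much smaller radius $\sigma/\sqrt n$. The price of undersmoothing is thus paid by every estimator, including in models that have no bandwidth.

Section 2 gives the bounds, first for polynomial entropy (Section 2.1) and then in general (Section 2.2). Section 3 implements the estimator by backfitting, and Section 4 gives the extremal examples. The Appendix contains the proofs.

## 2 Properties of the Minimax Risk

Let $Z_1,\ldots,Z_n$ be fixed points of any set, and suppose that

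$$Y_i=\beta X_i+m(Z_i)+\varepsilon_i,\qquad X_i=g(Z_i)+U_i .$$

Here $\beta\in\mathbb R$, the function $m$ belongs to a known class $\mathcal M$, and $g$ is arbitrary. Model (1) is the case of additive $\mathcal M$. We identify each function with its vector of values at the design points, and allow $\mathcal M$ to depend on $n$. For a fixed $\kappa\ge1$, we assume:

(AS.I) The $U_i$ are independent with mean zero and $n^{-1}\sum_i \mathrm EU_i^2=\tau^2>0$. Also, $\mathrm E\exp(tU_i)\le\exp(\kappa^2\tau^2t^2/2)$ for all $t$.

(AS.II) Given $\boldsymbol X$, the $\varepsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2>0$.

These assumptions allow $X$ to be a dummy variable. Because $\boldsymbol X$ can then be degenerate with small probability, we cap the loss at $n$ times its typical size and define

$$\mathcal R(\hat\beta)=\mathrm E\min\Big\{(\hat\beta-\beta)^2,\frac{\sigma^2}{\tau^2}\Big\},\qquad \sup\mathcal R(\hat\beta)=\frac{\sigma^2}{n\tau^2}\Big\{1+\frac{\Delta(\hat\beta)}{n}\Big\}.$$

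The supremum is over $\beta$, $m\in\mathcal M$, $g$, and all laws satisfying (AS.I) and (AS.II). The minimax deficiency is $\Delta_n=\inf_{\hat\beta}\Delta(\hat\beta)$. All our lower bounds use only Gaussian $U_i$ and $\varepsilon_i$, and hold when $\sigma$ and $\tau$ are known.

The benchmark $\sigma^2/\tau^2$ is the limiting variance in Corollary 2.1 of Opsomer and Ruppert (1999). In an additive model, a nonadditive $g$ permits a smaller variance (Yu *et al.* (2011)). The lower bounds of Sections 2 and 3 use only functions $g$ that are additive whenever $\mathcal M$ is.

Let $\|\cdot\|$ be the Euclidean norm, $\|f\|_n=\|f\|/\sqrt n$, and $\delta_n=\sigma/\sqrt n$. The entropy $H(\delta)$ is the logarithm of the largest number of members of $\mathcal M$ with pairwise $\|\cdot\|_n$-distances exceeding $\delta$. The local entropy $H^{\rm loc}(\delta)$ is defined in the same way, except that the members must lie in a common ball of radius $2\delta$. Positive constants $c$ and $C$ depend only on $\kappa$ unless otherwise stated.

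Our estimators have the form used in minimax linear estimation (Donoho (1994), Armstrong *et al.* (2020)). Choose $m_0\in\mathcal M$ and a closed symmetric convex set $\mathcal L$, with gauge $p(t)=\inf\{a>0:t\in a\mathcal L\}$. Put

$$\hat{\boldsymbol t}=\arg\min_t\Big\{\|\boldsymbol X-t\|^2+\frac{\sigma^2}{2}p(t)^2\Big\},\qquad
\hat\beta_{\mathcal L}=\frac{(\boldsymbol X-\hat{\boldsymbol t})^T(\boldsymbol Y-m_0)}{(\boldsymbol X-\hat{\boldsymbol t})^T\boldsymbol X}, \tag{3}$$

with $\hat\beta_{\mathcal L}=0$ if the denominator vanishes.

### 2.1 A Regular Case

Most familiar classes have entropy of polynomial order.

**Theorem 2.1** *Assume (AS.I) and (AS.II). Let $\mathcal M$ be convex, and suppose that for some $0<\alpha<2$ and $A_0,A_1>0$,*

$$H(\delta)\le A_1(\sigma/\delta)^\alpha\ \text{ for all }\delta>0,\qquad H(64\delta_n)\ge A_0n^{\alpha/2}.$$

*Then, for all large $n$,*

$$c\,n^{\alpha/2}\le\Delta_n\le\Delta(\hat\beta_{\mathcal L})\le C\,n^{\alpha/2},$$

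*where $\mathcal L$ is the closure of $\mathcal M-\mathcal M$. The constants depend on $\kappa,\alpha,A_0$ and $A_1$.*

For such a class, the effective number of parameters for estimating $m$ is $n^{\alpha/(2+\alpha)}$. The deficiency exceeds this number by a power of $n$.

### 2.2 Extension to General Convex Classes

We now drop all conditions on the growth of $H$. Let

$$\Lambda=\log\{2+\mathrm{diam}(\mathcal M)/\delta_n\},$$

with the diameter taken in $\|\cdot\|_n$. For a uniformly bounded class and fixed $\sigma$, $\Lambda=O(\log n)$.

**Theorem 2.2** *Assume (AS.I) and (AS.II), and let the design be arbitrary.*

*(a) For every nonempty class, $\Delta_n\ge cH^{\rm loc}(64\delta_n)-C$.*

*(b) For every bounded convex class, $\Delta_n\ge cH(64\delta_n)/\Lambda-C$.*

*(c) Let $\mathcal M$ be bounded and convex, with $\{1+H(\delta_n/4)\}\Lambda^2\le cn$. Let $\mathcal S$ be a maximal subset of $\mathcal M$ with pairwise distances exceeding $\delta_n/4$. Take $m_0\in\mathcal S$ and $\mathcal L=\mathrm{conv}(\mathcal S-\mathcal S)$. Then*

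$$\Delta_n\le\Delta(\hat\beta_{\mathcal L})\le C\{1+H(\delta_n/4)\}\Lambda^2.$$

The theorem has an immediate first-order consequence.

**Corollary 2.1** *Assume (AS.I) and (AS.II). For any sequence of convex classes with $\mathrm{diam}(\mathcal M)=O(\sigma)$ and $H(\delta_n/4)=o(n/\log^2n)$, the estimator in (c) satisfies*

$$\sup\, n\tau^2\mathcal R(\hat\beta_{\mathcal L})/\sigma^2\to1 .$$

*No sequence of estimators has a smaller limit.*

Only one radius enters the corollary. The class may be arbitrarily rich at finer scales, and $g$ need not be estimable. The estimator can ignore the finer scales for the following reason. A part of $m$ smaller than $\delta_n/4$ causes appreciable bias only if it is aligned with a part of $g$ that was left in the residual $\boldsymbol X-\hat{\boldsymbol t}$. That part of $g$ also adds information about $\beta$, and the gain in variance exceeds the squared bias. At radius $64\delta_n$ the comparison is reversed, which gives the lower bound.

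## 3 Implementing the Estimator by Backfitting

Consider model (1) with fixed $D$ and $Z_i\in[0,1]^D$, so that $\mathcal M=\mathcal M_1+\ldots+\mathcal M_D$. Let each $\mathcal M_d$ be one of the classes in Table 1, with $B$ fixed.

| Component class | $\alpha_d$ | $n^{\alpha_d/2}$ |
|---|---|---|
| $\int f^2+\int (f^{(s)})^2\le B^2$, integer $s\ge1$ | $1/s$ | $n^{1/(2s)}$ |
| nondecreasing, bounded by $B$ | $1$ | $n^{1/2}$ |
| convex, $B$-Lipschitz, bounded by $B$ | $1/2$ | $n^{1/4}$ |

Table 1: Component classes, entropy exponents and orders of the deficiency.

Let $\mathcal L_d$ be the closure of $\mathcal M_d-\mathcal M_d$, with gauge $p_d$, and take

$$\mathcal L=\Big\{\sum_d t_d:\ \sum_d p_d(t_d)^2\le D\Big\}.$$

Then $\hat{\boldsymbol t}=\sum_d t_d$ can be computed by cycling through the univariate fits

$$t_d\leftarrow\arg\min_t\Big\{\Big\|\boldsymbol X-\sum_{k\ne d}t_k-t\Big\|^2+\frac{\sigma^2}{2D}p_d(t)^2\Big\},\qquad d=1,\ldots,D. \tag{4}$$

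The joint criterion is a differentiable convex function plus a separable convex penalty. It has compact level sets and unique blockwise minimizers. Every cluster point of (4) is therefore a minimizer (Tseng (2001)), and the fitted sum converges to $\hat{\boldsymbol t}$.

For the lower bound only, we need a condition on the design:

(AS.III) There is $c_0>0$ such that, for each $d$, every subinterval of $[0,1]$ of length $l\ge n^{-2/3}$ contains at least $c_0nl$ of the $Z_{di}$.

Independent draws from a law with marginal densities bounded away from zero satisfy (AS.III) with probability tending to one.

**Theorem 3.1** *Assume (AS.I) and (AS.II), and let $\alpha=\max_d\alpha_d$. For large $n$ and every design, the estimator defined by (3) and (4) has deficiency at most $Cn^{\alpha/2}$. Under (AS.III), every estimator has deficiency at least $cn^{\alpha/2}$. The constants depend on $\kappa,\sigma,D,c_0$ and the component classes.*

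No restriction is placed on the dependence among the $Z_d$. For Sobolev components with $m_0=0$, the steps in (4) are linear spline smoothers. The estimator is then

$$\hat\beta=\{\boldsymbol X^T(\boldsymbol I-\boldsymbol W_M)\boldsymbol X\}^{-1}\boldsymbol X^T(\boldsymbol I-\boldsymbol W_M)\boldsymbol Y,$$

where $\boldsymbol W_M$ is the additive smoother matrix. This is the formula of Opsomer and Ruppert (1999), with splines in place of local linear fits. For $s=2$, the equivalent bandwidth in the sense of Silverman (1984) has order $n^{-1/4}$, the upper end of their range.

The weights in (3) involve neither $\boldsymbol Y$ nor $\tau$. If only a lower bound $\sigma_0\le\sigma$ is known, it can replace $\sigma$ in the construction. The upper bounds then hold with $\delta_n=\sigma_0/\sqrt n$, because the conditional mean squared error of a linear estimator, divided by $\sigma^2$, does not increase with $\sigma$.

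## 4 Extremal Examples

The following examples show that Theorem 2.2 cannot be sharpened in terms of $H$, and that its upper bound needs convexity.

**Theorem 4.1** *Assume (AS.I) and (AS.II), let the design points be distinct, and fix $0<\eta<1/2$. For all large $n$ there are classes of diameter at most $\sigma$ with the following properties. The constants may depend on $\eta$.*

*(a) For each $n^\eta\le k\le n/\log^2n$, a convex class with $H(\delta_n/4)\le12k$ and $\Delta_n\ge ck\log^2n$.*

*(b) For each integer $1\le k\le cn$, a convex class with $H(64\delta_n)\ge\frac13k\log n$ and $\Delta_n\le Ck$.*

*(c) For each $n^\eta\le k\le\sqrt n$, a finite class with at most $e^{4k}$ members and $\Delta_n\ge ck^2$.*

With $k=n/\log^2n$, part (a) gives a convex class for which every estimator loses a fixed fraction of the sample, although the entropy is $o(n)$. The condition in Corollary 2.1 therefore cannot be relaxed from $o$ to $O$. In this example, confounding is hidden at a number of scales proportional to $\log n$. The biases from these scales add up, while the entropy is no larger in order than that of a single scale.

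Part (c) shows that without convexity, efficiency can fail already at entropy $\sqrt n$. This agrees with what is known for sparse regression (Cai and Guo (2017), Gu *et al.* (2026)), and is included for comparison.

## 5 Discussion

For a bounded convex nuisance class and unrestricted confounding, the entropy near the radius $\sigma/\sqrt n$ determines the number of lost observations up to logarithmic factors, in the range covered by Theorem 2.2. An estimator that is linear in $\boldsymbol Y$ achieves this.

Further parametric covariates can be handled by conditioning on them, so that (AS.I) refers to the remaining variation in $X$. One then adds their linear span to $\mathcal L$. If the span has dimension $P\le cn$, the bound in Theorem 2.2(c) increases by $O(P)$. To see this, split the width in Lemma A.1 between the span and its orthogonal complement, and apply Lemma A.2 to the projection of $\mathcal S-\mathcal S$.

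The results have several limits. They give orders of magnitude, and the constant in the general lower bound is very small. The upper and lower bounds use radii that differ by a fixed factor. The class must be known, and the net in Theorem 2.2(c) is generally too large for computation, unlike the estimator of Section 3. Finally, prior knowledge about $g$ may reduce the deficiency, and we have not studied that case.

## A Appendix: Proofs

Rescale so that $\sigma=\tau=1$. The empirical radius $\delta_n$ is then Euclidean radius 1, and all distances below are Euclidean. Let $\mathbb B$ be the unit ball. For a bounded set $T$, write $\mathrm{rad}(T)=\sup_T\|t\|$ and $\omega(T)=\mathrm E\sup_{t\in T}\langle\xi,t\rangle$, with $\xi$ standard Gaussian. We use three standard facts (Vershynin (2018), Chapters 7 and 8).

**(F1)** $\omega(T)\le\mathrm{rad}(T)\sqrt{2\log|T|}$. Also $\omega(T)\le C\int_0^{\mathrm{rad}(T)}\sqrt{\log N(T,u)}\,du$, where $N(T,u)$ is the covering number (Dudley).

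**(F2)** Under (AS.I), if $0\in T\subset\mathbb B$, then $\mathrm P[\sup_T\langle U,t\rangle>C\{\omega(T)+u\}]\le2e^{-u^2}$ for $u>0$ (Talagrand's comparison inequality).

**(F3)** If $\Phi$ has $n$ rows and independent $N(0,1/n)$ entries, then $\mathrm E\sup_T\|\Phi t\|\le\mathrm{rad}(T)+\omega(T)/\sqrt n$ (Chevet and Gordon).

### Upper bounds

**Lemma A.1** *Let $\mathcal L$ be closed, symmetric and convex, with $\mathcal M\subset m_0+\mathcal L+\frac14\mathbb B$. Put $W=\omega(\mathcal L\cap\mathbb B)$. If $1+W^2\le cn$, then $\Delta(\hat\beta_{\mathcal L})\le C(1+W^2)$.*

**Proof:** Write $w=X-\hat t$ and $\hat p=p(\hat t)$. Differentiating the criterion in (3) along the ray through $\hat t$ gives $\langle w,\hat t\rangle=\hat p^2/2$. For $s\in\mathcal L$ we have $p(\hat t\pm as)\le\hat p+a$, and letting $a\downarrow0$ gives $|\langle w,s\rangle|\le\hat p/2$. The denominator in (3) is thus

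$$N=\langle w,X\rangle=\|w\|^2+\hat p^2/2 .$$

Write $m-m_0=s+u$, with nonrandom $s\in\mathcal L$ and $\|u\|\le1/4$. When $N>0$,

$$\mathrm E\{(\hat\beta_{\mathcal L}-\beta)^2|X\}=\frac{\|w\|^2+\langle w,s+u\rangle^2}{N^2}\le\frac1N+\frac{2\langle w,u\rangle^2}{N^2}. \tag{5}$$

Let $A(t)=\|g-t\|^2+p(t)^2/2$, let $t^*$ be its nonrandom minimizer, and put $A=A(\hat t)\ge A(t^*)$. Then

$$\|g-t^*\|\le\sqrt A,\qquad\|t^*-\hat t\|\le2\sqrt A,\qquad p(t^*-\hat t)\le3\sqrt A.$$

Let $e$ be a fixed unit vector parallel to $g-t^*$, and set

$$G=|\langle U,e\rangle|+3\sup_{t\in\mathcal L\cap\mathbb B}\langle U,t\rangle .$$

The three bounds give $|\langle U,g-\hat t\rangle|\le G\sqrt A$. Hence, with $N_0=\|U\|^2-2G^2$,

$$N=\|U\|^2+2\langle U,g-\hat t\rangle+A\ge N_0+A/2=:N_1 .$$

Since $w=U+g-\hat t$, we also have $2\langle w,u\rangle^2\le4\langle U,u\rangle^2+A/4$. On the event $N_0\ge n/2$, we have $1/N_1\le1/N_0-A/(2N_1^2)$. The negative term absorbs the contribution of $A/4$, so (5) is at most

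$$1/N_0+16\langle U,u\rangle^2/n^2 .$$

This bound no longer involves the size of $g$.

By (F2), $\mathrm EG^4\le C(1+W^2)^2$. By (F2), Bernstein's inequality for $\|U\|^2$ and the condition on $W$, we have $\mathrm P(N_0<n/2)\le Ce^{-cn}$. On that exceptional event the loss is at most 1.

Put $z=n-N_0$. When $N_0\ge n/2$,

$$\frac1{N_0}=\frac1n+\frac z{n^2}+\frac{z^2}{n^2N_0}\le\frac1n+\frac z{n^2}+\frac{2z^2}{n^3}.$$

The last expression is positive for every $z$, so we may integrate it over the whole sample space. Finally, $\mathrm Ez=2\mathrm EG^2$, $\mathrm Ez^2\le Cn+C\,\mathrm EG^4$ and $\mathrm E\langle U,u\rangle^2\le C$. Together these give $n^2\mathcal R-n\le C(1+W^2)$. ∎

The next lemma controls the convex hull of a net. Milman and Szarek (2000) studied this geometric question and obtained bounds with more logarithmic factors. The proof below combines Maurey's sampling method (Pisier (1981)) with repeated midpoints, a device familiar from the study of approximately convex sets (Dilworth *et al.* (2000)).

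**Lemma A.2** *Let $S\subset R\,\mathbb B$ be finite, with $R\ge2$. Suppose that the midpoint of any two points of $S$ is within distance 1 of $S$. Then*

$$\omega(\mathrm{conv}(S)\cap\mathbb B)\le C\log R\,\sqrt{\log(2|S|)} .$$

**Proof:** For $s,s'\in S$ choose $Q(s,s')\in S$ within distance 1 of $(s+s')/2$. Let $T$ consist of zero, all rounding errors $(s+s')/2-Q(s,s')$, and all vectors $s/\|s\|$ with $0\ne s\in S$. Then $T\subset\mathbb B$ and $|T|\le3|S|^2$.

Take $x\in\mathrm{conv}(S)\cap\mathbb B$, and let $s_0$ be a random element of $S$ with mean $x$. Define $s_{j+1}=Q(s_j,s_j')$, where $s_j'$ is an independent copy of $s_j$. Then

$$\mathrm Es_j-\mathrm Es_{j+1}\in\mathrm{conv}(T).$$

The standard deviations $v_j=(\mathrm E\|s_j-\mathrm Es_j\|^2)^{1/2}$ satisfy $v_0\le R$ and $v_{j+1}\le v_j/\sqrt2+1$. For $J=\lceil2\log_2R\rceil$ we get $v_J\le5$ and $\|\mathrm Es_J\|\le1+J$. Thus $\mathrm E\|s_J\|\le J+6$.

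Writing $s_J$ as its length times an element of $T$ shows that $\mathrm Es_J\in(J+6)\,\mathrm{conv}(T)$. Therefore $x\in(2J+6)\,\mathrm{conv}(T)$, and (F1) completes the proof. ∎

### Lower bounds

As in Robins *et al.* (2009), we perturb $m$ and $g$ together. The next lemma keeps the leading term of the risk exact and accounts for the information that $g$ adds to $X$. From here on, in all lower bounds, $U$ and $\varepsilon$ are independent standard Gaussian vectors, and $V=m+\varepsilon$.

**Lemma A.3** *Let $n$ exceed an absolute constant. Let $\mathrm P_+$ and $\mathrm P_-$ arise from two finitely supported priors on $(g,m)$, with $m\in\mathcal M$ and $\|g\|^2\le\gamma\le n/9$. Suppose that, for a fixed vector $x_0$ and some $0\le\rho\le n$,*

*(i) $\mathrm P_\pm(\pm\langle X,m-x_0\rangle\ge\rho)\ge7/8$;*

*(ii) the two laws of $(X,V)$ are within total variation distance $1/2$.*

*Then $\Delta_n\ge\rho^2/32-\gamma-1$.*

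**Proof:** Work under $(\mathrm P_++\mathrm P_-)/2$. The data are equivalent to $(\bar\beta,\mathcal D)$, where $\bar\beta=\langle X,Y-x_0\rangle/\|X\|^2$, and $\mathcal D$ consists of $X$ and the component of $Y$ orthogonal to $X$. The latter equals the corresponding component of $V$, so $\mathcal D$ is a function of $(X,V)$. We have

$$\bar\beta=\beta+e,\qquad e=b+\zeta/\|X\|,\qquad b=\langle X,m-x_0\rangle/\|X\|^2,$$

where $\zeta=\langle X,\varepsilon\rangle/\|X\|$ is standard normal and independent of $(b,\mathcal D)$. The law of $(e,\mathcal D)$ is free of $\beta$.

Let $\ell(x)=\min(x^2,1)$. Average the risk of an estimator $\phi(\bar\beta,\mathcal D)$ over $\beta\in[-M,M]$, and substitute $t=\beta+e$. The average is at least

$$\frac1{2M}\int_{-M}^M\mathrm E\,\ell\{e+\phi(t,\mathcal D)-t\}\,dt-\mathrm E\min\{1,|e|/(2M)\}.$$

Letting $M\to\infty$ gives $\sup\mathcal R\ge\inf_a\mathrm E\,\ell\{e-a(\mathcal D)\}$.

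The event $\mathcal E=\{n/2\le\|X\|^2\le2n\}$ has probability at least $1-Ce^{-cn}$. The function $d\mapsto\mathrm E_\zeta\,\ell(d+\zeta/\|X\|)$ is nondecreasing in $|d|$, and for $|d|\le1/2$ the cap matters only when $|\zeta|>\|X\|/2$. On $\mathcal E$ this function is therefore at least $\|X\|^{-2}+\min(d^2,1/4)-Ce^{-cn}$. It follows that

$$\sup\mathcal R\ge\mathrm E[1_{\mathcal E}\|X\|^{-2}]+\inf_a\mathrm E[1_{\mathcal E}\min\{(b-a)^2,1/4\}]-Ce^{-cn}.$$

Since $1/y\ge2/n-y/n^2$, the first term is at least $1/n-\gamma/n^2-Ce^{-cn}$.

By (ii), $\mathrm P_+(a\le0)+\mathrm P_-(a>0)\ge1/2$. Combined with (i), this shows that $\mathcal E\cap\{|b-a|\ge\rho/(2n)\}$ has probability at least $1/8-Ce^{-cn}$. The second term is thus at least $\rho^2/(32n^2)-Ce^{-cn}$. ∎

**Lemma A.4** *For every nonempty class, $\Delta_n\ge cH^{\rm loc}(64\delta_n)-C$. If the class is convex, then for all $\delta>0$ and integers $J\ge1$,*

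$$H(\delta)\le H(2^J\delta)+J\,H^{\rm loc}(\delta). \tag{6}$$

**Proof:** Put $k=H^{\rm loc}(64\delta_n)$. A volume comparison gives $k\le n\log5$. Lemma A.3 with $g=0$ and $m=x_0$, together with the trivial bound $\Delta_n\ge-n$ for small $n$, gives $\Delta_n\ge-C$. We may therefore assume that $k$, and hence $n$, is large.

*Step 1: a prior with nearly orthogonal draws.* Let $\mu$ be uniform on $e^k$ members of $\mathcal M$ that lie in a ball of radius 128 and are more than 64 apart. Put $\theta=k/(2\cdot128^2)$. Choose a closed ball $B(x_0,r)$ maximizing

$$\mu\{B(x_0,r)\}\,e^{-\theta r^2}.$$

The maximum exists because $\mu$ has finite support, and it is at least $e^{-k/2}$. Hence $r\le128$. The ball also contains at least two support points, so $r>32$.

Let $x_0+h$ have the law $\mu$ conditioned on this ball. By maximality, this law gives any ball of radius $r'$ probability at most $e^{-\theta(r^2-r'^2)}$. If $e$ is a unit vector and $\langle h,e\rangle\ge u\ge0$, then $\|h-ue\|^2\le r^2-u^2$. Consequently

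$$\mathrm P(\langle h,e\rangle\ge u)\le e^{-\theta u^2},\qquad \mathrm P(\|h\|^2\le3r^2/4)\le e^{-\theta r^2/4}. \tag{7}$$

For independent copies $h_1,h_2$ it follows that

$$\mathrm P(\langle h_1,h_2\rangle>1/10)\le e^{-c_1k}, \tag{8}$$

with $c_1$ an absolute constant.

*Step 2: the two hypotheses.* Under $\mathrm P_\pm$ take

$$m=x_0+h_1,\qquad g=\pm\lambda(h_1-h_2),\qquad\lambda^2=c_2k,$$

where $c_2$ is a small absolute constant. Put $\gamma=4\lambda^2r^2$ and $\rho=\lambda r^2/2$. Then $\|g\|^2\le\gamma\le n/9$ and $\rho\le n$. Since

$$\pm\langle X,h_1\rangle=\lambda(\|h_1\|^2-\langle h_1,h_2\rangle)\pm\langle U,h_1\rangle,$$

(7) and (8) give condition (i) of Lemma A.3 for large $k$.

*Step 3: the hypotheses are hard to distinguish.* The law of $X$ is the same under both signs, by the symmetry between $h_1$ and $h_2$. Fix a sign, and let $h_1'$ be a conditionally independent copy of $h_1$ given $X$. The chi-squared divergence of the law of $(X,V)$ from the product of the law of $X$ and $N(x_0,I)$ equals

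$$\mathrm E\exp\langle h_1,h_1'\rangle-1 .$$

By data processing, the mutual informations satisfy $I(h_1;h_1')\le I(g;X)\le\gamma/2$. Let $q=\mathrm P(\langle h_1,h_1'\rangle>1/10)$. Data processing applied to this event, together with (8), gives

$$q\,c_1k-\log2\le\gamma/2 .$$

Choosing $c_2$ small and then $k$ large makes $q\le e^{-128^2}/10$. The divergence is then at most $e^{1/10}-1+1/10<1/4$. Each law of $(X,V)$ is thus within total variation $1/4$ of the same product law, which proves (ii).

Lemma A.3 now yields

$$\Delta_n\ge\lambda^2r^2(r^2/128-4)-1\ge4\lambda^2r^2-1\ge ck-1 .$$

*Step 4: proof of (6).* Shrinking toward a member of a convex class shows that $H^{\rm loc}$ is nonincreasing. In the empirical norm, cover $\mathcal M$ by $e^{H(2^J\delta)}$ balls of radius $2^J\delta$. Each halving of the radius, down to $2\delta$, multiplies the number of balls by at most $e^{H^{\rm loc}(\delta)}$. Each final ball holds at most $e^{H^{\rm loc}(\delta)}$ points of a $\delta$-separated set. ∎

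### The theorems

**Proof of Theorem 2.1:** The entropy assumption gives $\log N(\mathcal L,u)\le C(\sqrt n/u)^\alpha$. Since $\alpha<2$, (F1) gives $\omega(\mathcal L\cap\mathbb B)\le Cn^{\alpha/4}$. Lemma A.1 then gives the upper bound.

Choose a fixed $J$ with $A_1(64\cdot2^J)^{-\alpha}\le A_0/2$. By (6), $H^{\rm loc}(64\delta_n)\ge A_0n^{\alpha/2}/(2J)$, and Lemma A.4 gives the lower bound. ∎

**Proof of Theorem 2.2:** Part (a) is contained in Lemma A.4. For (b), apply (6) with $\delta=64\delta_n$, choosing $J\le C\Lambda$ so that $2^J\delta\ge\mathrm{diam}(\mathcal M)$. Then $H(2^J\delta)=0$.

For (c), maximality of $\mathcal S$ gives $\mathcal M\subset\mathcal S+\frac14\mathbb B\subset m_0+\mathcal L+\frac14\mathbb B$. By convexity, the midpoint of two points of $\mathcal S-\mathcal S$ lies in $\mathcal M-\mathcal M$, and so within $1/2$ of $\mathcal S-\mathcal S$. Also $\log|\mathcal S-\mathcal S|\le2H(\delta_n/4)$. Lemma A.2 gives

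$$\omega(\mathcal L\cap\mathbb B)^2\le C\Lambda^2\{1+H(\delta_n/4)\},$$

and Lemma A.1 applies. ∎

**Proof of Theorem 3.1:** For every design, $\mathcal M_d$ has entropy at most $C\delta^{-\alpha_d}$. See Birman and Solomjak (1967) for the Sobolev ball, and van der Vaart and Wellner (1996, Section 2.7) for the other two classes. Since $\mathcal M-m_0\subset\mathcal L\subset\sqrt D\sum_d\mathcal L_d$, the upper bound follows as in Theorem 2.1.

For the lower bound, take $d$ with $\alpha_d=\alpha$ and fix the other components. Let $\psi$ be smooth, supported in $(0,1)$, and equal to 1 on $[1/3,2/3]$. For the three rows of Table 1, let $f_0(z)$ be $0$, $Bz/2$ and $Bz^2/4$, respectively. For a small fixed $b>0$, all the functions

$$f_0(z)+bk^{-1/\alpha}\sum_{j=1}^k\zeta_j\psi(kz-j+1),\qquad\zeta\in\{0,1\}^k,$$

belong to $\mathcal M_d$.

By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there are at least $2^{k/8}$ vectors $\zeta$ that differ pairwise in at least $k/8$ places. For $8\le k\le\sqrt n$ and large $n$, (AS.III) makes the corresponding empirical distances at least $ck^{-1/\alpha}$. Taking $k$ to be a small multiple of $n^{\alpha/2}$ gives $H(64\delta_n)\ge cn^{\alpha/2}$. Theorem 2.1 completes the proof. ∎

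**Proof of Theorem 4.1:** For (b), take a ball of radius $\sqrt n/2$ in a $k$-dimensional subspace. By volume, a maximal 64-separated set has at least $(\sqrt n/128)^k$ points. Lemma A.1 with $\mathcal L=\mathcal M$ and $m_0=0$ has $W\le\sqrt k$, which gives the claim.

The construction for (a) is modelled on the critical tree operators of Lifshits (2012). Step 4 is a second-moment form of the soft-covering argument for superposition codes (see Cuff (2013)).

*Step 1: the tree.* Put $J=\lfloor\frac14\log_2k\rfloor$. For $j=1,\ldots,J$, let $r_j=2^{J-j}$ and $h_j=k/r_j^2$. Then

$$r_j^2\le\sqrt k\le h_j,\qquad h_1+\ldots+h_j\le\tfrac43h_j,\qquad J^2k\le n .$$

Form a rooted tree of depth $J$ in which each node of depth $j-1$ has $N_j=\lceil e^{3h_j}\rceil$ children. There are at most $e^{6h_j}$ nodes of depth $j$. Attach orthonormal vectors $e_v$ to the nodes other than the root. For a path $\pi=(\pi_1,\ldots,\pi_J)$ from the root to a leaf, set

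$$x_\pi=\sum_jr_je_{\pi_j},\qquad y_\pi=\sum_j\sqrt{h_j}\,e_{\pi_j}.$$

Then $\|x_\pi\|^2\le\sqrt k$, $\|y_\pi\|^2\le4k/3$, and

$$\Gamma:=\langle x_\pi,y_\pi\rangle=J\sqrt k\le\sqrt n .$$

Let $K$ be the convex hull of the $x_\pi$.

*Step 2: the entropy of $K$.* A point of $K$ has the form $\sum_vr_{|v|}\mu_ve_v$, where $|v|$ is the depth of $v$ and $\mu_v$ is the probability that a random path visits $v$. Put $q_v=r_{|v|}^2\mu_v$. Along each path, $q_v$ falls by a factor of at least 4 at every step.

Encode the point by the integers $\lfloor q_v\rfloor$, and approximate it by $\sum_v\lfloor q_v\rfloor e_v/r_{|v|}$. Summing geometric series along the random path, the squared error is at most

$$\sum_{v:\,\mu_v>0}\mu_v\min(q_v,1/q_v)\le8/3 .$$

In the same way,

$$\sum_{v:\,q_v\ge1}h_{|v|}=k\sum_{v:\,q_v\ge1}\mu_v/q_v\le4k/3 .$$

A nonzero integer at $v$ takes at most $\sqrt k\le e^{h_{|v|}}$ values. Give each code the weight $\exp(-8\sum h_{|v|})$, the sum running over its nonzero entries. Every code that occurs has weight at least $e^{-32k/3}$. The number of codes is therefore at most

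$$e^{32k/3}\prod_v(1+e^{-7h_{|v|}})\le\exp\Big(32k/3+\sum_je^{-h_j}\Big)\le e^{12k}.$$

So $K$ splits into at most $e^{12k}$ cells, each of diameter less than 4.

*Step 3: embedding in $\mathbb R^n$.* Let $\Phi$ be as in (F3), and put $T=(K-K)\cap4\mathbb B$. Applying (F1) at each depth gives $\omega(K)\le\sqrt{12}\,J\sqrt k$ and $\omega(\{y_\pi\})\le5k$. By (F3),

$$\mathrm E\sup_{t\in T}\|\Phi t\|\le11,\qquad\mathrm E\max_\pi\|\Phi x_\pi\|\le k^{1/4}+4,\qquad\mathrm E\max_\pi\|\Phi y_\pi\|\le6\sqrt k .$$

With probability at least $1/4$, all three quantities are at most four times these bounds. On that event, take $\epsilon=1/200$ and $\mathcal M=\epsilon\Phi K$. The images of the cells have diameter at most $44\epsilon<1/4$, so $H(\delta_n/4)\le12k$. The diameter of $\mathcal M$ is at most $\sqrt n$.

*Step 4: the hypotheses.* Given $\Phi$, draw $\pi$ uniformly and set

$$m=\epsilon\Phi x_\pi,\qquad g=\pm\Phi y_\pi .$$

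Let $\mathrm P_\pm^\Phi$ be the resulting law of $(X,V)$, and let $\mathrm Q_\pm$ be its average over $\Phi$. Define

$$u_j=(\pm\sqrt{h_j},\ \epsilon r_j)^T,\qquad \Sigma_j=I_2+n^{-1}\sum_{i>j}u_iu_i^T .$$

Under $\mathrm Q_\pm$, the pairs $(X_i,V_i)$ are independent $N(0,\Sigma_0)$. The two versions of $\Sigma_0$ differ only in their off-diagonal entry $\pm\epsilon\Gamma/n$. The Kullback–Leibler divergence between $\mathrm Q_+$ and $\mathrm Q_-$ is thus at most $2\epsilon^2\Gamma^2/n$, and their total variation distance is at most $\epsilon$.

Expand $1+\mathrm E_\Phi\chi^2(\mathrm P_\pm^\Phi,\mathrm Q_\pm)$ as an average over two independent paths. Suppose they share exactly their first $j$ nodes. Integrating out the columns of $\Phi$ that they do not share leaves, for each of the $n$ coordinates, the Gaussian integral

$$\mathrm E_a\int\frac{\varphi_{\Sigma_j}(z-a)^2}{\varphi_{\Sigma_0}(z)}\,dz=\frac{\det\Sigma_0}{\det\Sigma_j},\qquad a\sim N(0,\Sigma_0-\Sigma_j).$$

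Here $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. Because $\Sigma_j\succeq I_2$ and $\|u_i\|^2\le2h_i$,

$$(\det\Sigma_0/\det\Sigma_j)^n\le\exp\{2(h_1+\ldots+h_j)\}.$$

The probability of sharing $j$ nodes is at most $\exp\{-3(h_1+\ldots+h_j)\}$. Hence

$$\mathrm E_\Phi\chi^2(\mathrm P_\pm^\Phi,\mathrm Q_\pm)\le\sum_{j=1}^Je^{-(h_1+\ldots+h_j)}\to0 .$$

Condition (ii) of Lemma A.3 therefore holds for all $\Phi$ outside a set of probability $o(1)$.

Jointly over $(\Phi,\pi,U)$, the variable $\pm\langle X,m\rangle$ has mean $\epsilon\Gamma$ and variance at most $4\epsilon^2\|x_\pi\|^2=o(\Gamma^2)$. By the inequalities of Chebyshev and Markov, condition (i) holds with $x_0=0$ and $\rho=\epsilon\Gamma/2$, again outside a set of $\Phi$ of probability $o(1)$.

*Step 5: conclusion.* Fix a $\Phi$ with the properties in Steps 3 and 4. Then $\|g\|^2\le576k\le n/9$ for large $n$, and Lemma A.3 gives

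$$\Delta_n\ge\epsilon^2J^2k/128-576k-1\ge ck\log^2n .$$

This proves (a).

For (c), use a tree with one level, $h_1=k$ and $r_1=\sqrt k$. Let $\mathcal M$ be the finite set $\{\epsilon\Phi x_\pi\}$, which has at most $e^{4k}$ members. Now $x_\pi=y_\pi$, $\Gamma=k\le\sqrt n$, $\|u_1\|^2\le2h_1$ and $\|x_\pi\|^2=o(\Gamma^2)$, so Step 4 applies unchanged. The third bound in Step 3 still holds, and it controls both $\|g\|$ and the diameter. Lemma A.3 gives $\Delta_n\ge\epsilon^2k^2/128-576k-1\ge ck^2$. ∎
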